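# How much more will you find? A sharp horizon for forecasting top-hit enrichment among independent normal tests with bounded effects

Claude

*Autonomous unpublished manuscript*

**Significance.** The smallest P-values of a scan tend to become richer in real findings as tests are added, at a pace set by the unknown distribution of effect sizes. We ask how far ahead this gain can be forecast from a pilot scan. For independent normal tests with bounded effects drawn from a common distribution, the asymptotic answer is an explicit curve. Inside it, the true effects of future top hits can be forecast. Just outside it, a pilot cannot distinguish a future in which the top hits are all false from one in which they are all genuine.

**Abstract.** Vsevolozhskaya et al. computed the expected proportion of genuine signals (EPGS) among the smallest of $k$ P-values when the effect size distribution is known. We determine how far that knowledge can be replaced by $n$ pilot P-values. The tests are independent, two-sided and normal, with standardized effects drawn from one unknown distribution on $[0,B]$. For $n^{1+\varepsilon}\le k\le\exp(\ln^3n)$ we find a sharp threshold $B^*(n,k)$, given by two integrals of complete elliptic integrals. If $B\ge(1+\varepsilon)B^*$, there are two effect distributions whose pilots are asymptotically indistinguishable, although their EPGS tend to 0 and 1. If $B\le(1-\varepsilon)B^*$, an estimator that does not use $B$ recovers the distribution of the top hits' true effects, and hence EPGS up to a vanishing shift of the cutoff that defines a genuine signal. When $B=\sqrt{2r\ln n}$ with $r<1/4$, the horizon is $k=n^{\kappa^*(r)+o(1)}$. The exponent exceeds one and is strictly below the bound implied by the sparse detection boundary. For example, $k=n^2$ is within reach for $r<r_2$ and out of reach for $r>r_2$, where $r_2\approx0.0204$. For fixed $B$, the horizon is $\ln k\sim\pi^2(\ln n)^2/\{8B^2(\ln\ln n)^2\}$.

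---

Large association studies are usually followed up through a short list of their smallest P-values, so the value of a study depends on how many entries of that list are real. Building on work on the ranks of true associations [1, 2], Vsevolozhskaya et al. [3] argued that the list improves as more tests are conducted, unless the rate of genuine signals falls too quickly. They gave formulas for EPGS and for the expected effect sizes of top hits as functions of the number of tests. These formulas require the effect size distribution as an external input.

An investigator deciding whether to test more rarely has that input. What she has is the set of P-values obtained so far. The top hits of a much larger scan will lie in a part of the tail that she has never observed. Without structure, that part is inaccessible: in best-of-$N$ selection with arbitrary score distributions, accuracy at small $N$ does not determine accuracy at large $N$ [4, 5]. With a parametric Gaussian tail, the expected best score can be extrapolated [6]. The model of ref. [3] lies between these cases, because its noise is known and its effect distribution is arbitrary. Empirical Bayes regret bounds for this model [7, 8] average over a typical test, and so do not describe regions of probability far below $1/n$.

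The natural obstruction is a class of signals too rare to be noticed in the pilot, yet strong enough to take over the larger scan. The detection boundary of Ingster [9] and of Donoho and Jin [10] tells when such a class exists. We show that a subtler obstruction can arise much sooner. Picture two populations that each contain a small proportion of weak signals, and give one of them a rare class of stronger signals as well. The weak signals can be arranged to cancel the trace of the stronger ones throughout the pilot, without ever reaching the top of the larger scan. We find the best possible cancellation, and prove that forecasting succeeds whenever it is unavailable.

The question resembles the prediction of unseen species, where the horizon is of order $n\ln n$ [11] and complex analysis yields two-point lower bounds [12]. The closest analytic work we know is that of Batenkov, Demanet and Mhaskar [13], who use weighted potential theory to extrapolate entire functions observed through a rapidly decaying window. The order of our horizon for fixed $B$ is in line with their results. Here the function is a mixture of likelihood ratios, the error must be small relative to its unknown size, and $B$ may grow with $n$. To our knowledge, the resulting threshold and both of the bounds that establish it are new.

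## Results

Each test has an effect size $\gamma\ge0$ drawn from a distribution $G$, a statistic $Y=|\gamma+Z|$ with $Z$ standard normal, and a P-value $2\bar\Phi(Y)$. Thus $Y^2$ is chi-squared with one degree of freedom and noncentrality $\gamma^2$. All tests are independent. We observe a pilot of $n$ P-values and wish to describe a scan of $k$ tests with the same $G$.

Fix the number $u$ of top hits. Let $Q_G$ be the distribution of the true effect of a test chosen at random from the $u$ smallest P-values of the $k$. As in ref. [3], a signal is genuine if its effect exceeds a cutoff $\gamma^0\ge0$, so that
$$\mathrm{EPGS}_G(\gamma^0)=Q_G\{\gamma>\gamma^0\}.$$

Write $K(t)=\int_0^{\pi/2}(1-t^2\sin^2\psi)^{-1/2}d\psi$ for the complete elliptic integral, and $t'=\sqrt{1-t^2}$. For $0\le p\le1$ put
$$\tau(p)=\frac{16}{\pi^3}\int_0^p t\,K(t)K(t')\,dt,\qquad \beta(p)=\frac{2}{\pi^2}\int_0^p\frac{t\,K(t)}{t'}\,dt.\tag{1}$$
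These functions increase from 0 to 1 and from 0 to $1/2$, respectively (*SI Text*, Section S1). With $b=\beta\circ\tau^{-1}$, define
$$B^*(n,k)=\sqrt{2\ln k}\;\,b\!\left(\frac{\ln n}{\ln k}\right).\tag{2}$$

In both theorems $\varepsilon\in(0,1/2]$ and $u$ are fixed. The constants $c,C>0$, and the required size of $n$, depend only on them.

**Theorem 1.** *Let $n$ be large, $n^{1+\varepsilon}\le k\le\exp(\ln^3n)$ and $B=(1+\varepsilon)B^*(n,k)$. There are distributions $G_0,G_1$ on $[0,B]$ with the following properties.*

1. *The total variation distance between their laws for the $n$ pilot P-values is at most $n^{-c}$.*
2. *Under $G_0$, with probability at least $1-C/\sqrt{\ln k}$, all $u$ top hits of the $k$ tests have $\gamma=0$.*
3. *Under $G_1$, with probability at least $1-C/\sqrt{\ln k}$, all $u$ top hits have $\gamma=B$.*

It follows that, for any cutoff in $[0,B)$, every forecast of EPGS has expected absolute error at least $1/2-o(1)$ under $G_0$ or under $G_1$. The constant guess $1/2$ does as well. Signed statistics would not help, since the effects may be given random signs.

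To see that the bound cannot be improved, let $F_G$ be the law of $Y$ and $F_n$ the empirical law of the pilot statistics. Put
$$d(F,\tilde F)=\sup_{J\text{ an interval}}\Big|\sqrt{F(J)}-\sqrt{\tilde F(J)}\Big|.$$
Among the compactly supported distributions $H$ on $[0,\infty)$ with $d(F_H,F_n)\le4\sqrt{(\ln n)/n}$, let $\hat G$ be one whose support has the smallest right endpoint. The minimum is attained by weak compactness. If there is no such $H$, let $\hat G$ be the point mass at zero. This estimator uses neither $B$ nor $k$. Working with all priors that fit a confidence band is an idea also used in ref. [14].

**Theorem 2.** *Let $n$ be large and let $G$ be supported on $[0,B]$. With probability at least $1-72/n^2$, simultaneously for all $k$ such that $n\le k\le\exp(\ln^3n)$ and $B\le(1-\varepsilon)B^*(n,k)$,*
$$W_1(Q_{\hat G},Q_G)\le\frac{C}{\sqrt{\ln k}},\qquad\Big|\int\gamma^2\,dQ_{\hat G}-\int\gamma^2\,dQ_G\Big|\le e^{-cB^*(n,k)\sqrt{\ln k}}.$$

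Here $W_1$ is the Wasserstein distance, the largest difference between the expectations of a 1-Lipschitz function. The second bound concerns the expected noncentrality of the top hits, which is the quantity studied in Section S4 of ref. [3]. It is a negative power of $n$ whenever $k$ is a fixed power of $n$.

Applying the first bound to piecewise linear functions, with $h=(\ln k)^{-1/4}$, gives
$$\mathrm{EPGS}_G(\gamma^0+h)-Ch\;\le\;\mathrm{EPGS}_{\hat G}(\gamma^0)\;\le\;\mathrm{EPGS}_G(\gamma^0-h)+Ch.\tag{3}$$
Some tolerance in the cutoff is unavoidable, because an atom at $\gamma^0$ can be moved across it by an undetectable amount. In our range of $k$ we have $h=o(B^*)$, so Theorem 1 excludes a guarantee of the form (3) above the threshold.

We now read the threshold as a horizon for $k$. We call forecasting *possible* when Theorem 2 applies, and *impossible* when Theorem 1 applies to a subinterval of $[0,B]$.

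**Corollary.**

*(a) Let $B=\sqrt{2r\ln n}$ and $k=\lceil n^\kappa\rceil$, with $r>0$ and $\kappa>1$ fixed. For $r<1/4$, let $p$ be the unique solution of $\beta(p)^2/\tau(p)=r$, and put $\kappa^*(r)=1/\tau(p)$. For $r\ge1/4$, put $\kappa^*(r)=1$. Forecasting is possible if $\kappa<\kappa^*(r)$ and impossible if $\kappa>\kappa^*(r)$. For $r<1/4$,*
$$1<\kappa^*(r)<r+\frac12+\frac1{16r}.\tag{4}$$

*(b) Let $B$ be fixed and $\ln k\sim a(\ln n/\ln\ln n)^2$, with $a>0$. Forecasting is possible if $a<\pi^2/(8B^2)$ and impossible if $a>\pi^2/(8B^2)$.*

The right side of (4) is what the detection boundary gives. For $r<1/4$, signals of size $B$ occurring at rate $n^{-a}$ are undetectable in the pilot if $a>1/2+r$ [9, 10]. They supply the top hit among $n^\kappa$ tests if $a<2\sqrt{r\kappa}-r$. The two conditions are compatible exactly when $\kappa>r+1/2+1/(16r)$. The same reasoning already gives the correct value $\kappa^*=1$ for $r\ge1/4$. By (4), it misses the true horizon for every smaller $r$. Table 1 shows the size of the gap.

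**Table 1.** The horizon exponent, evaluated from Eq. 1.

| $p^2$ | $r$ | $\kappa^*(r)$ | Detection bound |
|---|---|---|---|
| 0.99 | 0.167 | 1.02 | 1.04 |
| 0.90 | 0.0848 | 1.14 | 1.32 |
| 0.75 | 0.0470 | 1.38 | 1.88 |
| 0.50 | 0.0204 | 2 | 3.58 |
| 0.25 | 0.00711 | 3.65 | 9.30 |

## Discussion

The formulas of ref. [3] can be freed from a fully specified prior, but only up to the horizon in Eq. 2. Within it, the only external information needed is an upper bound on the effect sizes. That bound remains an assumption: the pilot cannot exclude large effects that occur at a rate far below $1/n$.

Weak effects permit longer forecasts than strong ones. With fixed $B$, a pilot determines the behavior of scans larger than any power of its own size. Polynomial extrapolation ends when $B$ reaches $\tfrac12\sqrt{2\ln n}$, which is about half the largest null statistic in the pilot.

The pair in Theorem 1 obeys the basic assumption of ref. [3]. In each population, genuine signals occur at the same rate in the pilot and in the larger scan. The forecast fails even though the investigator never runs out of real associations.

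Our results are asymptotic, and convergence in part (b) of the Corollary involves $\ln\ln n$ and is slow. Table 1 gives limiting exponents, not finite-sample guarantees. We have assumed independence and an exactly normal null distribution, and we make no claim about correlated tests or efficient computation of $\hat G$.

## SI Text

Section S1 solves the potential problem that produces Eq. 1 and derives the Corollary. Section S2 proves Theorem 1. Section S3 shows that two priors that fit the pilot have nearly the same posterior far into the tail. Section S4 deduces Theorem 2.

Throughout, $\varphi$ is the standard normal density and
$$L_G(y)=\int\cosh(\gamma y)\,e^{-\gamma^2/2}\,dG(\gamma).$$
The density of $Y$ on $[0,\infty)$ is $f_G=2\varphi L_G$. Both $L_G$ and $f_G$ extend to even entire functions. We use repeatedly that $|\cosh\zeta|\le\cosh(\operatorname{Re}\zeta)$, and that $\cosh(\gamma(y+a))\le e^{\gamma a}\cosh(\gamma y)$ for $y,a\ge0$. Constants may change from line to line.

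### S1. The extremal potential and the horizon

Let $\mathcal S=\{z:|\operatorname{Re}z|\le1\}$. The map $z\mapsto\cos(\pi z/2)$ sends $\mathcal S$ onto the closed right half-plane. The Green function of that half-plane, with pole at $s>0$, is
$$g(v,s)=\ln\Big|\frac{s+v}{s-v}\Big|\ge0.$$
The preimage of $[p',1]$ is the interval $I_p=\{z\in(-1,1):|\sin(\pi z/2)|\le p\}$.

**Lemma 1.** *We have $\tau(1)=1$ and $\beta(1)=1/2$. For $0<p<1$ there is a measure $\mu$, with a positive density on $(p',1)$, such that*
$$U(z)=\int g\big(\cos(\pi z/2),s\big)\,d\mu(s)$$
*is bounded and continuous on $\mathcal S$, zero on $\partial\mathcal S$, and harmonic in the interior off $I_p$. Moreover:*

*(i) $U(z)\ge\tau(p)-z^2$ on $[-1,1]$, with equality on $I_p$;*

*(ii) $\pi\int s^{-1}d\mu(s)=4\beta(p)$;*

*(iii) uniformly for $p\le p_0<1$, we have $\mu(J)\le C|J|^{1/2}$ for all intervals $J$, and*
$$U(1+w)=-4\beta(p)\{\operatorname{Re}w+O(|w|^3)\}\qquad(\operatorname{Re}w\le0,\ w\to0).$$

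*Proof.* We build $\mu$ as an integral of equilibrium measures, a device of Buyarov and Rakhmanov [15]. For $0<t<1$ let
$$d\mu_t(s)=\frac{ds}{\pi K(t')\sqrt{(s^2-t'^2)(1-s^2)}}\quad(t'<s<1),\qquad\omega_t(v)=\int g(v,s)\,d\mu_t(s).$$
Substituting $s^2$ as the variable gives a Stieltjes transform of the arcsine law:
$$\int\frac{2s}{s^2-v^2}\,d\mu_t(s)=\frac{1}{K(t')\sqrt{(t'^2-v^2)(1-v^2)}},\qquad v^2\notin[t'^2,1].\tag{S1}$$
Thus $\omega_t(v)$ is the real part of the integral of the right side from 0 to $v$. It increases from 0 to 1 on $[0,t']$. It equals 1 on $[t',1]$, where the boundary values of the integrand are imaginary. For $\psi\in[0,\pi/2]$, therefore,
$$1-\omega_t(\cos\psi)=\frac1{K(t')}\int_0^\psi\frac{\mathbf 1\{\sin\chi>t\}}{\sqrt{\sin^2\chi-t^2}}\,d\chi.\tag{S2}$$

Next, for $0\le a\le1$,
$$\int_0^a\frac{tK(t)}{\sqrt{a^2-t^2}}\,dt=\frac\pi2\arcsin a.\tag{S3}$$
Indeed, with $a_j=4^{-j}\binom{2j}{j}$ we have $K(t)=\frac\pi2\sum a_j^2t^{2j}$ and $\int_0^at^{2j+1}(a^2-t^2)^{-1/2}dt=a^{2j+1}/\{(2j+1)a_j\}$. Summing gives the series for the arcsine. Taking $a=1$ gives $\beta(1)=1/2$.

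Combining (S2) and (S3),
$$\int_0^1\{1-\omega_t(\cos\psi)\}\,d\tau(t)=\frac{16}{\pi^3}\int_0^\psi\frac\pi2\,\chi\,d\chi=\Big(\frac{2\psi}{\pi}\Big)^2.\tag{S4}$$
Taking $\psi=\pi/2$ gives $\tau(1)=1$.

Put $\mu=\int_0^p\mu_t\,d\tau(t)$. For $z\in[-1,1]$ and $\psi=\pi|z|/2$,
$$U(z)=\tau(p)-\int_0^p\{1-\omega_t(\cos\psi)\}\,d\tau(t).$$
The integrand is nonnegative and vanishes for $t\ge\sin\psi$, so (S4) gives (i). Eq. S1 at $v=0$ gives (ii).

The density of $\mu$ is
$$\frac{16}{\pi^4\sqrt{1-s^2}}\int_{s'}^p\frac{tK(t)}{\sqrt{t^2-s'^2}}\,dt\le\frac{C\,K(p)}{\sqrt{1-s^2}}.$$
This gives the bound on $\mu(J)$ and the continuity of $U$. Boundedness follows because $g(v,s)\to0$ as $v\to\infty$. Finally, $\cos(\pi(1+w)/2)=-\pi w/2+O(|w|^3)$, and $g(v,s)=\{2\operatorname{Re}v+O(|v|^3)\}/s$ uniformly for $s\ge p_0'$. Together with (ii), this completes (iii). ∎

**Properties of $b$.** From Eq. 1, $d\beta/d\tau=\pi/\{8p'K(p')\}$, which increases with $p$. Hence $b$ is increasing and convex, and $b(t)\le t/2$.

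As $p\to0$ we have $K(p')\sim\ln(1/p)$. So $\beta(p)\sim p^2/(2\pi)$ and $\tau(p)\sim4\pi^{-2}p^2\ln(1/p)$, and therefore
$$b(t)\sim\frac{\pi t}{4\ln(1/t)}\qquad(t\to0).\tag{S5}$$
In particular $\ln b(e^{-a})$ is uniformly continuous on $[0,\infty)$. That is,
$$b((1\pm\eta)t)/b(t)\to1\quad\text{as }\eta\to0,\text{ uniformly over arguments in }(0,1].\tag{S6}$$

**Proof of the Corollary, given the theorems.** In part (a), $(B^*/B)^2\to\kappa\,b(1/\kappa)^2/r$. By convexity, $b(t)^2/t$ increases strictly from 0 to $1/4$ on $(0,1]$. This gives the dichotomy, and shows that $\kappa^*>1$ for $r<1/4$.

For the upper bound in (4), define $a\in(0,1/2)$ by $4a(1-a)=\tau(p)$. On $I_p$,
$$4a(1-z)-U(z)=(z-2a)^2\ge0.$$
The function $4a(1-\operatorname{Re}z)-U(z)$ is also nonnegative on $\partial\mathcal S$, and it is positive at $z=-1$. By the maximum principle it is positive in the interior off $I_p$. Hopf's lemma at $z=1$ and Lemma 1(iii) then give $\beta(p)<a$. Thus $4\beta(p)\{1-\beta(p)\}<\tau(p)$. Substituting $\beta(p)=\sqrt{r/\kappa^*}$ and $\tau(p)=1/\kappa^*$ gives (4).

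In part (b), Eq. S5 gives $B^*(n,k)\to\pi/\sqrt{8a}$, with $a$ as in the statement. ∎

**Notation for the remaining sections.** Put
$$\ell=\ln n,\qquad x=\sqrt{2\ln k},\qquad\tau_0=2\ell/x^2,\qquad\Lambda=xB^*=x^2b(\tau_0).$$
Since $\ell^{-2}\le\tau_0\le1$, the properties of $b$ give
$$B^*\le x/2,\qquad x\le2\ell^{3/2},\qquad c\,\ell/\ln\ell\le\Lambda\le\ell.$$
Hence any fixed power of $x$ or $\ell$ is absorbed by a factor $e^{-c\Lambda}$.

### S2. Two populations with the same pilot and opposite top hits

Here $k\ge n^{1+\varepsilon}$ and $B=(1+\varepsilon)B^*\le3x/4$. Using (S6), fix $\eta\in(0,\varepsilon/2]$, depending only on $\varepsilon$, so that the solution $p$ of $\tau(p)=(1+\eta)\tau_0$ satisfies
$$\beta(p)\le(1+\varepsilon/4)\,b(\tau_0).$$
Then $p\le p_0(\varepsilon)<1$. Let $\rho=x^2\mu/4$, with $\mu$ from Lemma 1.

**Step 1: a function that is small where the pilot has information.** We discretize $\rho$ at its quantiles, as is usual in weighted approximation [16]. For each integer $j\ge1$ with $j-\frac12<\rho([p',1])$, define $s_j\in(p',1)$ by $\rho([p',s_j])=j-\frac12$. The number of these points in any interval differs from its $\rho$-measure by at most 1. Define the Blaschke product
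$$A(y)=\prod_j\frac{s_j-\cos(\pi y/2x)}{s_j+\cos(\pi y/2x)}.$$

The function $A$ is even, is real on the real axis, and satisfies $A(2x-y)=1/A(y)$. On the strip $x\mathcal S$ it has modulus at most 1. Its modulus equals 1 on the boundary and tends to 1 at infinity. Its zeros in the strip form a finite symmetric set $\mathcal Z$ of simple real zeros. In the strip,
$$-\ln|A(y)|=\sum_jg(v,s_j),\qquad v=\cos(\pi y/2x).$$

Let $y\in[-x,x]$. The set $\{s\in(0,1]:g(v,s)>t\}$ is an interval of length at most $4e^{-t}$. Integrate the counting bound over $0<t<T=4\ln x$, and use Lemma 1(iii) for $t>T$. This gives
$$\sum_jg(v,s_j)\ge\int g(v,s)\,d\rho(s)-T-Cx^2e^{-T/2}.$$
By Lemma 1(i), the right side is at least $(1+\eta)\ell/2-y^2/4-C\ln\ell$. Therefore
$$A(y)^2\varphi(y)\le\ell^Cn^{-1-\eta}\qquad(-x\le y\le x).\tag{S7}$$

We also need a bound near the edge of the strip. The counting bound and Lemma 1(ii) give
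$$\pi\sum_js_j^{-1}\le x^2\beta(p)+C\le(1+\varepsilon/3)\Lambda.$$
For $y=x(z_1+iz_2)$ in the strip, put $\sigma=\cos(\pi z_1/2)$ and $h=\cosh(\pi z_2/2)$. Since $s^2+h^2-1\ge s^2h^2$ for $s\le1$,
$$\tanh g(v,s)=\frac{2s\sigma h}{s^2+\sigma^2+h^2-1}\le\frac{2\sigma}{sh}.$$
Consequently there is a small $\delta=\delta(\varepsilon)>0$ such that, for $0<\delta_1\le\delta$,
$$\sigma/h\le\pi\delta_1/2\quad\Longrightarrow\quad|1/A(y)|\le e^{(1+\varepsilon/2)\delta_1\Lambda}.\tag{S8}$$

Let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}y|\le(1-\delta)x$, $|\operatorname{Im}y|\le Hx$, where $\cosh(\pi H/2)=1/\delta$. It encloses $\mathcal Z$, and (S8) holds on it with $\delta_1=\delta$. Put $\delta'=\varepsilon\delta/8$. By (S8) and the identity $A(2x-y)=1/A(y)$, the function $A$ is holomorphic on $|\operatorname{Re}y|\le(1+\delta')x$ and is bounded there by $e^{(1+\varepsilon/2)\delta'\Lambda}$.

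**Step 2: imitating a large effect by smaller ones.** For a signed measure $m$ on $[0,\infty)$, write
$$\|m\|=\int\cosh(\theta x)\,d|m|(\theta),\qquad\hat m(y)=\int\cosh(\theta y)\,dm(\theta).$$
Then $|\hat m|\le\|m\|$ on $x\mathcal S$. For $\gamma\ge B$ define
$$R_\gamma(y)=A(y)\sum_{\zeta\in\mathcal Z}\frac{\cosh(\gamma\zeta)\,e^{(y^2-\zeta^2)/x^2}}{A'(\zeta)\,(y-\zeta)}.$$
This function is even and real on the real axis. It is holomorphic, with Gaussian decay, on $|\operatorname{Re}y|\le(1+\delta')x$. It equals $\cosh(\gamma y)$ on $\mathcal Z$.

For $y$ outside $\Gamma$, the residue theorem expresses the sum as
$$\frac1{2\pi i}\oint_\Gamma\frac{\cosh(\gamma\zeta)\,e^{(y^2-\zeta^2)/x^2}}{A(\zeta)\,(y-\zeta)}\,d\zeta.$$
We have $\gamma x\ge(1+\varepsilon)\Lambda$ and $(1+\varepsilon/2)(\delta+\delta')\le(1+3\varepsilon/4)\delta$. So, on the lines $|\operatorname{Re}y|=(1+\delta')x$,
$$|R_\gamma(y)|\le Ce^{\gamma(1-\delta)x+(1+\varepsilon/2)(\delta+\delta')\Lambda-(\operatorname{Im}y)^2/x^2}\le Ce^{\gamma x-\varepsilon\delta\Lambda/4-(\operatorname{Im}y)^2/x^2}.$$

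Let $r_\gamma(\theta)=(2\pi)^{-1}\int R_\gamma(i\xi)e^{-i\xi\theta}d\xi$, which is real and even. Shifting the line of integration gives
$$|r_\gamma(\theta)|\le Cx\,e^{\gamma x-\varepsilon\delta\Lambda/4}\,e^{-(1+\delta')x|\theta|}.$$
By Fourier inversion and analytic continuation, the measure $\nu_\gamma=2r_\gamma(\theta)\,d\theta$ on $(0,\infty)$ has $\hat\nu_\gamma=R_\gamma$ on $x\mathcal S$. It also satisfies
$$\|\nu_\gamma\|\le q\cosh(\gamma x),\qquad q:=Ce^{-\varepsilon\delta\Lambda/4},$$
where $C$ does not depend on $\gamma$.

This measure may have mass beyond $B$, which we remove by iteration. For $m$ carried by $[B,\infty)$, put $\mathcal Tm=\int\nu_\gamma\,dm(\gamma)$. Then $\|\mathcal Tm\|\le q\|m\|$, and $\widehat{\mathcal Tm}=\hat m$ on $\mathcal Z$. Let $\Delta_a$ denote the unit mass at $a$, and set
$$m_0=\frac{\Delta_B}{\cosh(Bx)},\qquad m_{j+1}=(\mathcal Tm_j)\big|_{[B,\infty)},\qquad\nu=\sum_{j\ge0}(\mathcal Tm_j)\big|_{(0,B)}.$$
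Since $\|m_j\|\le q^j$, we have $\|\nu\|\le2q\le1$. Telescoping gives $\hat\nu=\hat m_0$ on $\mathcal Z$.

Thus $D=\hat m_0-\hat\nu$ vanishes on $\mathcal Z$ and is bounded by 2 on $x\mathcal S$. The maximum principle for the bounded holomorphic function $D/A$ gives $|D|\le2|A|$ there. By (S7),
$$\int_{|y|\le x}D^2\varphi\le\ell^Cn^{-1-\eta}.\tag{S9}$$

For any $m$ carried by $[0,B]$ and any real $|y|\ge x$, we have $|\hat m(y)|\le\|m\|e^{B(|y|-x)}$ and $\varphi(y)\le\varphi(x)e^{-x(|y|-x)}$. Since $B\le3x/4$,
$$\int_{|y|>x}|\hat m|\,\varphi\le C\|m\|/k.\tag{S10}$$

**Step 3: the two priors.** Let $M=e^{a\Lambda}$ with $a=\min(\varepsilon\delta/16,\eta/4)$. Then $M^2q\le1$ and $M\le n^{\eta/4}$. Write $\nu=\nu_+-\nu_-$ for the Jordan decomposition, and define
$$G_0=\pi_0\Delta_0+Me^{\theta^2/2}\nu_+,\qquad G_1=\pi_1\Delta_0+Me^{\theta^2/2}(m_0+\nu_-),$$
where $\pi_0,\pi_1$ make the total masses one. For $\theta\le x$ we have $e^{\theta^2/2}/\cosh(\theta x)\le2e^{-\theta x/2}$. So each prior has mass at most $4Mq+2Me^{-\Lambda/2}=o(1)$ away from zero. Both are therefore probability distributions, with $\pi_i\ge1/2$.

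Writing $L_i=L_{G_i}$, we have $L_i\ge1/2$ on the real line and
$$L_1-L_0=\pi_1-\pi_0+MD.$$
Since $\int L_i\varphi=1$, it follows that $\pi_1-\pi_0=-M\int D\varphi$. By (S9) and (S10), this has absolute value at most $M\ell^Cn^{-(1+\eta)/2}$.

The squared Hellinger distance between the laws of one P-value is then
$$\int(\sqrt{L_1}-\sqrt{L_0})^2\varphi\le\int_{|y|\le x}(L_1-L_0)^2\varphi+\int_{|y|>x}|L_1-L_0|\,\varphi\le M^2\ell^Cn^{-1-\eta}.$$
Squared Hellinger distance is subadditive over independent observations, and total variation is at most Hellinger distance. The total variation distance between the pilots is therefore at most $\ell^Cn^{-\eta/4}$. This proves property 1.

**Step 4: the top hits.** Consider a component $Me^{\theta^2/2}m$ of either prior. The probability that a test comes from this component and has $Y>t$ is $M\int_{|y|>t}\hat m\varphi$. For $0<t\le x$, Eq. S10 bounds this by $M\|m\|\{2\bar\Phi(t)+C/k\}$. Note also that $c/x\le2k\bar\Phi(x)\le1/x$.

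Under $G_0$, choose $t<x$ with $2k\bar\Phi(t)=\sqrt M$. The number of null tests above $t$ is binomial with mean at least $\sqrt M/2$. The expected number of other tests above $t$ is at most $CM^{3/2}q\le C/\sqrt M$. The inequalities of Chebyshev and Markov give property 2.

Under $G_1$, use the level $x$. Since $\hat m_0(y)\ge1$ for $|y|\ge x$, the number of tests above $x$ with $\gamma=B$ is binomial with mean at least $cM/x$. The expected number of other tests above $x$ is at most $1/x+CMq\le C/x$. The same inequalities give property 3. ∎

### S3. Agreement of posteriors beyond the range of the pilot

Now let $k\ge n$. Let $G$ and $\tilde G$ be any two distributions on $[0,B]$, where $B=(1-\varepsilon)B^*$, such that
$$d(F_G,F_{\tilde G})\le8\sqrt{\ell/n}.\tag{S11}$$
Write $f,\tilde f,L,\tilde L$ for the associated functions, and put $f_+=f+\tilde f$ and $L_+=L+\tilde L$. Using (S6), fix $\eta\in(0,1/8]$ so that
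$$(1-\eta)\,b((1-2\eta)t)\ge(1-\varepsilon/2)\,b(t)\qquad(0<t\le1).$$
Call $y$ *regular* if $(1-\eta)x\le y\le3x$ and $f_+(y)\ge n^{-\eta}/k$.

**Lemma 2.** *At every regular $y$, we have $|f(y)-\tilde f(y)|\le e^{-c\Lambda}f_+(y)$. The two posterior laws of $\gamma$ given $Y=y$ are within $C/x$ in $W_1$, and their second moments differ by at most $e^{-c\Lambda}$.*

*Proof.* **Step 1: from intervals to points.** We first show that
$$|f(y)-\tilde f(y)|\le\ell^C\sqrt{f_+(y)/n}\qquad(0\le y\le3x).\tag{S12}$$
On the real line $|(\ln f)'(v)|\le|v|+B$. In the plane $|f(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/2}f(\operatorname{Re}\zeta)$. The same bounds hold for $\tilde f$. Hence $|f|+|\tilde f|\le Cf_+(y)$ on the disc $|\zeta-y|\le3/x$.

The entire function $\Psi(w)=\int_y^{y+w/x}(f-\tilde f)$ is therefore bounded by $Cf_+(y)$ for $|w|\le3$. By (S11), it is bounded by $C\sqrt{\ell f_+(y)/n}$ on $[0,1]$. Its Taylor polynomial of degree $N=\lceil\ell\rceil$ approximates it on $[0,1]$ to within $C3^{-N}f_+(y)\le Cf_+(y)/n$. As $f_+\le2$, this polynomial is also bounded by $C\sqrt{\ell f_+(y)/n}$ on $[0,1]$.

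Markov's inequality for polynomials bounds its derivative at 0 by $2N^2$ times this quantity. That derivative equals $\{f(y)-\tilde f(y)\}/x$, which proves (S12).

**Step 2: comparison with the potential.** Fix a regular $y$ and put
$$D(\zeta)=\frac{L(\zeta)-\tilde L(\zeta)}{L_+(y)}.$$
Then $|D|\le1$ on $y\mathcal S$. For real $|v|\le y$ we have $L_+(v)\le L_+(y)$, so (S12) gives
$$2\ln|D(v)|\le C\ln\ell+v^2/2-\ln\{nL_+(y)\}.\tag{S13}$$

We claim that
$$\ln\{nL_+(y)\}\ge(1-\eta)\,\tau_0\,y^2/2.\tag{S14}$$
Since $B\le y$, we have $\cosh(\gamma y)e^{-\gamma^2/2}\ge1/2$ on $[0,B]$, so $L_+(y)\ge1$. This proves (S14) for $y\le x$, because then $\tau_0y^2/2\le\ell$. For $y>x$, regularity gives $L_+(y)\ge n^{-\eta}e^{(y^2-x^2)/2}$. The left side of (S14) is then at least $(1-\eta)\tau_0x^2/2+(y^2-x^2)/2$, which suffices because $\tau_0\le1$.

Choose $p$ with $\tau(p)=(1-2\eta)\tau_0$. Then $p\le p_0(\varepsilon)<1$. Since $\eta\tau_0y^2\ge\eta\ell$ dominates $\ln\ell$, Eqs. S13 and S14 yield
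$$\ln|D(yz)|\le-\frac{y^2}{4}\{\tau(p)-z^2\}\qquad(-1\le z\le1).$$

By Lemma 1, the function $\ln|D(yz)|+y^2U(z)/4$ is at most zero on $I_p$ and on $\partial\mathcal S$. It is subharmonic in the rest of the strip and bounded above. By the Phragmén–Lindelöf principle, it is at most zero on all of $\mathcal S$.

Put $\lambda=y^2\beta(p)$. Lemma 1(iii) now gives, for small $w$,
$$\ln|D(y+yw)|\le\lambda\{\operatorname{Re}w+C|w|^3\}\qquad(\operatorname{Re}w\le0).\tag{S15}$$

**Step 3: crossing the edge of the strip.** Our choice of $\eta$ gives $y\beta(p)\ge(1-\varepsilon/2)B^*$. Hence $\lambda\ge\Lambda/2$ and $By\le(1-\varepsilon/2)\lambda$. Because the effects are at most $B$,
$$\ln|D(y+yw)|\le By\operatorname{Re}w\le(1-\varepsilon/2)\lambda\operatorname{Re}w\qquad(\operatorname{Re}w\ge0).\tag{S16}$$

The slope in (S16) is smaller than the slope in (S15), and this forces $D$ to be small near $y$. Indeed, the function
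$$V(w)=\ln|D(y+yw)|-(1-\varepsilon/2)\lambda\operatorname{Re}w$$
is subharmonic, and for small $w$ it satisfies
$$V(w)\le\lambda\big\{\tfrac\varepsilon2\min(\operatorname{Re}w,0)+C|w|^3\big\}.$$
On the circle $|w|=\delta$, the mean of $\min(\operatorname{Re}w,0)$ is $-\delta/\pi$. For points with $|w|\le\delta/2$, the Poisson kernel of this circle, relative to the uniform law, is at least $1/3$. For a small $\delta=\delta(\varepsilon)$ we obtain
$$V(w)\le\lambda\Big(C\delta^3-\frac{\varepsilon\delta}{6\pi}\Big)\le-\frac{\lambda\varepsilon\delta}{12\pi}\qquad(|w|\le\delta/2).$$
Restricting to $|w|\le\varepsilon\delta/(24\pi)$ gives
$$|D(\zeta)|\le e^{-c\Lambda}\qquad(|\zeta-y|\le cx).\tag{S17}$$

**Step 4: the posteriors.** At $\zeta=y$, Eq. S17 is the first assertion of the lemma. It also shows that $L(y)$ and $\tilde L(y)$ are both at least $L_+(y)/3$.

The posterior second moment under $G$ is $L''(y)/L(y)\le B^2$. Cauchy's estimate applied to (S17) bounds the difference between the two second moments by $C(1+B^2)e^{-c\Lambda}$. The prefactor is absorbed by decreasing $c$.

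For the $W_1$ bound, give the effect a symmetric random sign, and call the signed effect $\theta$. Given $\theta+Z=y$, the variable $|\theta|$ has the posterior law of $\gamma$ given $Y=y$, and $\theta$ has characteristic function $L(y+i\xi)/L(y)$. By (S17), the two characteristic functions differ by at most $6e^{-c\Lambda}$ for $|\xi|\le T:=cx$.

Add to $\theta$ an independent variable $X/T$, where $X$ has density proportional to $\{\sin(t/4)/t\}^4$. This $X$ has a finite first moment, and its characteristic function vanishes outside $[-1,1]$. By Fourier inversion, the two smoothed densities differ by at most $2Te^{-c\Lambda}$.

A 1-Lipschitz function on $[-B,B]$ that vanishes at 0 extends to a 1-Lipschitz function on the line with $L^1$ norm at most $4B^2$. Its two expectations therefore differ by at most
$$2E|X|/T+8B^2Te^{-c\Lambda}\le C/x.$$
Taking absolute values does not increase $W_1$. ∎

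### S4. From posteriors to the smallest P-values

We use the relative deviation inequality of Vapnik and Chervonenkis [17, Theorem 5.1]. For a class of sets with growth function $S$, each of
$$\sup_J\frac{F(J)-F_n(J)}{\sqrt{F(J)}}\qquad\text{and}\qquad\sup_J\frac{F_n(J)-F(J)}{\sqrt{F_n(J)}}$$
exceeds $t$ with probability at most $4S(2n)e^{-nt^2/4}$.

For intervals, $S(2n)\le9n^2$. Also $|\sqrt a-\sqrt{a'}|\le|a-a'|/\sqrt{\max(a,a')}$. Hence
$$d(F_G,F_n)\le4\sqrt{\ell/n}$$
with probability at least $1-72/n^2$.

On this event, $G$ is one of the candidates in the definition of $\hat G$. So $\hat G$ is supported on $[0,B]$, and $\tilde G=\hat G$ satisfies (S11). The rest of the argument treats $\tilde G$ as fixed and applies to every $k$ allowed in Theorem 2. For each such $k$, we may enlarge $B$ to $(1-\varepsilon)B^*(n,k)$.

Let $c_1$ be the constant in the exponents of Lemma 2. Put $M=e^{a\Lambda}$ with $a=\min(c_1/2,\eta)$, so that $M\le n^\eta$. Choose $t$ with $kF_G((t,\infty))=M$. Since $Y$ is stochastically at least $|Z|$, and
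$$2k\bar\Phi((1-\eta)x)\ge c\,k^{2\eta-\eta^2}/x>n^\eta,$$
we have $t\ge(1-\eta)x$.

Let $\mathcal B$ be the set of $y>t$ that are not regular. Then
$$k\int_{\mathcal B}f_+\le3xn^{-\eta}+4k\bar\Phi(5x/2)\le e^{-c\Lambda}.$$
At regular points $f_+\le3f$, so Lemma 2 gives
$$k\int_t^\infty|f-\tilde f|\le3Me^{-c_1\Lambda}+k\int_{\mathcal B}f_+\le e^{-c\Lambda}.$$

We can therefore couple $k$ statistics $Y_i$ drawn from $F_G$ with $k$ statistics $\tilde Y_i$ drawn from $F_{\tilde G}$ so that, outside an event of probability $e^{-c\Lambda}$, all of the following hold:

- $\max(Y_i,t)=\max(\tilde Y_i,t)$ for every $i$;
- no $Y_i$ lies in $\mathcal B$;
- at least $u$ of the $Y_i$ exceed $t$, by Chebyshev's inequality.

When these hold, the $u$ largest statistics are the same in both scans, and they are all regular.

By independence, selection does not change the posterior of an effect given its statistic. For any bounded function $\psi$,
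$$\int\psi\,dQ_G=E\Big[\frac1u\sum_{j=1}^uE_G\{\psi(\gamma)\mid Y=y\}\Big|_{y=Y_{(j)}}\Big],$$
where $Y_{(j)}$ is the $j$th largest statistic. The same formula holds for $\tilde G$.

Apply Lemma 2 inside this expectation. For a 1-Lipschitz $\psi$, the two integrals differ by at most $C/x+Be^{-c\Lambda}$. For $\psi(\gamma)=\gamma^2$, they differ by at most $(1+B^2)e^{-c\Lambda}$. Absorbing the powers of $B$, and recalling that $\Lambda=B^*\sqrt{2\ln k}$, proves Theorem 2. ∎

## References

1. Zaykin DV, Zhivotovsky LA (2005) Ranks of genuine associations in whole-genome scans. *Genetics* 171:813–823.
2. Kuo CL, Zaykin DV (2011) Novel rank-based approaches for discovery and replication in genome-wide association studies. *Genetics* 189:329–340.
3. Vsevolozhskaya OA, Kuo CL, Ruiz G, Diatchenko L, Zaykin DV (2016) The more you test, the more you find: Smallest P-values become increasingly enriched with real findings as more tests are conducted. arXiv:1609.01788.
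4. Dorner FE, Chen Y, Cruz AF, Yang F (2025) ROC-n-reroll: How verifier imperfection affects test-time scaling. arXiv:2507.12399.
5. Gui C, Shao Y, Li L, Guo J, Wang M (2026) Whether or where? Tail calibration signals finite-budget reward hacking in best-of-N selection. arXiv:2610.34375.
6. Li M, Qian J, Mou W (2026) Predicting and improving test-time scaling laws via reward tail-guided search. arXiv:2602.01485.
7. Jiang W, Zhang CH (2009) General maximum likelihood empirical Bayes estimation of normal means. *Ann Stat* 37:1647–1684.
8. Chen J, Wu Y (2026) Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
9. Ingster YI (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math Methods Stat* 6:47–69.
10. Donoho D, Jin J (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann Stat* 32:962–994.
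11. Orlitsky A, Suresh AT, Wu Y (2016) Optimal prediction of the number of unseen species. *Proc Natl Acad Sci USA* 113:13283–13288.
12. Polyanskiy Y, Wu Y (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
13. Batenkov D, Demanet L, Mhaskar HN (2019) Stable soft extrapolation of entire functions. *Inverse Problems* 35:015011.
14. Ignatiadis N, Wager S (2022) Confidence intervals for nonparametric empirical Bayes analysis. *J Am Stat Assoc* 117:1149–1166.
15. Buyarov VS, Rakhmanov EA (1999) Families of equilibrium measures in an external field on the real axis. *Sb Math* 190:791–802.
16. Saff EB, Totik V (1997) *Logarithmic Potentials with External Fields* (Springer, Berlin).
17. Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: A survey of some recent advances. *ESAIM Probab Stat* 9:323–375.
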